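# Widening the flat minima of the parity machine with binary inputs and localized weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parity machine has been put forward as a network without wide flat minima. A replica computation predicts that, with many hidden units, its normalized local entropy equals $-\alpha\ln2$ at every fixed distance. We ask how small the distance must be before flatness appears. We study the tree parity machine with $K$ hidden units and continuous weights, storing a fixed number $\alpha$ of random patterns per weight, and we send first the input size and then $K$ to infinity. The local entropy is measured in a Gaussian neighborhood of relative radius $\theta$ and maximized over the center. For Gaussian inputs we prove that flatness appears at $\theta=K^{-1+o(1)}$. For $\pm1$ inputs, which are those of the original model, it appears much earlier. At $\theta=(\ln K)^{-a}$ the local entropy tends to $-\alpha\ln2$ for $0\le a\le\frac12$, to $-(2-2a)\alpha\ln2$ for $\frac12\le a\le1$, and to $0$ for $a\ge1$. At these distances, any center that improves on $-\alpha\ln 2$ has almost all of its hidden units close to sparse vectors. The optimal local entropy therefore depends on the input distribution beyond its first two moments.

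## I. Introduction

A neural network that fits its training set can usually do so in many ways, and the solutions differ in how far the weights can be moved before errors appear. The local entropy, which is the log-volume of the solutions near a reference configuration, was introduced to measure this (Baldassi et al., 2015, 2016). Regions where it is nearly maximal are called wide flat minima (WFM).

Baldassi, Pittorino and Zecchina (2020), hereafter BPZ, applied this idea to two-layer networks with continuous weights and random $\pm1$ patterns. Their replica computation finds WFM in the tree committee machine. For the tree parity machine with $K\to\infty$ hidden units it gives the constant normalized local entropy $-\alpha\ln2$. In other words, no neighborhood is richer in solutions than the weight space as a whole.

That computation fixes the distance before $K$ grows, so it leaves open how wide the widest minima actually are. The natural guess is $1/K$. A perturbation of relative size $\theta$ flips a typical hidden unit with probability of order $\theta$, and one flip changes the parity. We show that this guess is right for Gaussian inputs, up to logarithms, and wrong for the inputs used by BPZ. At fixed load $\alpha$, with the input size sent to infinity before $K$, our results are the following.

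(i) For binary inputs we compute the limit of the optimal local entropy at all distances $(\ln K)^{-a}$, $a\ge0$. The value predicted by BPZ holds down to $a=\frac12$. The local entropy then rises linearly in $a$ and reaches zero at $a=1$.

(ii) At these distances, every center that improves on the predicted value is localized: almost all of its hidden units are close to sparse vectors.

(iii) For Gaussian inputs the value $-\alpha\ln2$ persists down to the distance $(\ln K)^3/K$, and the optimal local entropy tends to zero at distances $o(1/K)$.

(iv) The upper bound in (i) rests on an inequality for sums of random signs with arbitrary coefficients. It says that a very unlikely window around the origin becomes much more likely when it is enlarged by a constant factor.

The capacity and the internal representations of the parity machine were studied by Mitchison and Durbin (1989), Barkai et al. (1990) and Monasson and Zecchina (1995). Later work on flatness has concentrated on perceptrons and committee machines. In particular, it has related WFM to solutions of large margin (Baldassi et al., 2021; Barbier et al., 2023), an idea that we also use. To our knowledge, the computation of BPZ is the only earlier result on the optimal local entropy of the parity machine.

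Many learning problems are known to behave as if their inputs were Gaussian (Gerace et al., 2022; Montanari and Saeed, 2022). Localized vectors are a recognized obstacle in proofs of universality (Sawhney and Sellke, 2024), and universality is known to fail for some other random optimization problems (see arXiv:2612.41302). In our problem, localization changes the width of the widest minima from $K^{-1+o(1)}$ to $(\ln K)^{-1+o(1)}$.

## II. The width of the flat minima depends on the input distribution

### A. The model and its local entropy

The machine has $K$ hidden units with disjoint receptive fields of size $n$, hence $N=Kn$ weights $W=(w_1,\dots,w_K)$. We fix $\alpha>0$ and take $M=\lfloor\alpha N\rfloor$ patterns. The inputs $\xi^\mu_\ell\in\mathbb R^n$ have independent entries, which are either uniform signs (*binary inputs*) or standard normal (*Gaussian inputs*). The labels $\sigma^\mu$ are independent uniform signs. With $\operatorname{sign}(0)=1$, the set of solutions is

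$$\mathcal S=\Big\{W\in\mathbb R^N:\ \prod_{\ell=1}^K\tau_\ell^\mu(w_\ell)=\sigma^\mu\ \text{ for all }\mu\Big\},\qquad \tau^\mu_\ell(w)=\operatorname{sign}(w\cdot\xi^\mu_\ell).$$

A *center* is a configuration with $\|w_\ell\|=1$ for all $\ell$. For $0<\theta\le1$, let $\gamma_w$ be the Gaussian measure with mean $w$ and covariance $(\theta^2/n)I$, and let $\gamma_W=\bigotimes_\ell\gamma_{w_\ell}$. A sample from $\gamma_W$ moves each unit by about $\theta$. We define

$$V(W)=\gamma_W(\mathcal S),\qquad \mathscr V(\theta)=\max_{W\text{ center}}\frac1N\ln V(W)\le0 .$$

The quantity $\ln V(W)$ is the zero-temperature local free entropy of BPZ, with a soft quadratic constraint on the distance, minus its value at $\alpha=0$. The outputs are invariant under rescaling of each unit, so we do not renormalize the perturbed weights. Two independent samples have normalized overlap close to $q_1=1/(1+\theta^2)$. A flat minimum of width $\theta$ exists when $\mathscr V(\theta)$ is close to zero.

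We let $\theta$ depend on $K$. The abbreviation w.h.p. means with probability tending to one as $n\to\infty$ at fixed $K$. We write $\mathscr V(\theta)\Rightarrow v$ if, for every $\varepsilon>0$ and all sufficiently large $K$, we have $|\mathscr V(\theta)-v|\le\varepsilon$ w.h.p.

### B. Binary inputs

**Theorem 1.** *Take binary inputs and fix $\alpha>0$. Suppose that $0<\theta\le1$ and $\ln(1/\theta)/\ln\ln K\to a\in[0,\infty]$. Then*

$$\mathscr V(\theta)\ \Rightarrow\ \begin{cases}-\alpha\ln2,&0\le a\le\frac12,\\ -(2-2a)\,\alpha\ln2,&\frac12\le a\le1,\\ 0,&a\ge1.\end{cases}$$

Constant $\theta$ corresponds to $a=0$. The theorem thus proves the prediction of BPZ in its soft-constraint form, and identifies the scale at which it ceases to hold. The next result describes the centers responsible.

**Theorem 2.** *In the setting of Theorem 1, let $\frac12<a<\infty$ and $\varepsilon>0$. For all sufficiently large $K$, the following holds w.h.p. If a center satisfies $\frac1N\ln V(W)\ge-\alpha\ln2+\varepsilon$, then at least $(1-\varepsilon)K$ of its units lie within distance $(\ln K)^{-1/2+\varepsilon}$ of a vector with at most $n^{2/3}$ nonzero entries.*

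A typical unit vector is at distance $1-o(1)$ from all such sparse vectors.

### C. Gaussian inputs

**Theorem 3.** *Take Gaussian inputs and fix $\alpha>0$. If $(\ln K)^3/K\le\theta\le1$, then $\mathscr V(\theta)\Rightarrow-\alpha\ln2$. If $K\theta\to0$, then $\mathscr V(\theta)\Rightarrow0$.*

For example, at $\theta=1/\ln K$ the limit is $0$ for binary inputs and $-\alpha\ln2$ for Gaussian inputs. A replica computation that treats the pre-activations as Gaussian cannot distinguish the two cases.

## III. Flat minima are built from nearly idle units

This section explains the exponents informally. The proofs are in the appendices.

### A. Copy units and storage units

With binary inputs, the unit $w=(1,0,\dots,0)$ copies its first input and has margin one on every pattern. Noise of size $\theta$ flips it with probability about $e^{-1/(2\theta^2)}$. A collection of $K$ such units is therefore stable when $\theta\ll(\ln K)^{-1/2}$, which gives the first threshold. Gaussian inputs admit no such units.

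Copy units store nothing. Consider instead $w\propto(t,u)$, where $u$ is a spread-out unit vector and $t\approx\sqrt{2\ln K}$. This unit contradicts its first input on roughly a fraction $1/K$ of the patterns. Two choices of $u$ at distance much larger than $1/t$ do so on nearly disjoint sets. There are thus about $t^n$ distinguishable choices, or $\frac12\ln\ln K$ nats per weight.

After normalization, such a unit must be held in place with precision $1/t^2$. In a neighborhood of radius $(\ln K)^{-a}$, this costs $(1-a)\ln\ln K$ in log-volume per weight. Each stored nat therefore costs $2-2a$, and the labels contain $\alpha\ln2$ nats per weight. Our construction uses a fraction of about $2\alpha\ln2/\ln\ln K$ of the units for storage. The others copy an input, apart from a few corrections.

### B. Other localized units do no better

A unit could have many large weights, arranged so that its pre-activation is close to zero only on a rare set of patterns. It might then act as an ordinary perceptron on that set and stay idle elsewhere. The following inequality limits all such arrangements.

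**Theorem 4.** *Let $Y=\sum_ic_i\xi_i$, where the $\xi_i$ are independent uniform signs and $\sum_ic_i^2\le1$. For $0<u\le1/48$,*

$$\mathbb P(|Y|\le97u)\ \ge\ u^2\,\mathbb P(|Y|\le u)^{1-2u}.$$

The closest results that we know are the local Chernoff inequalities of Devroye and Lugosi (2008) and Keller and Klein (2019). They show that a one-sided tail of probability $\varepsilon$ is halved over a distance $O(1/\sqrt{\ln(1/\varepsilon)})$, with refinements that depend on the coefficients. Theorem 4 concerns a window of probability $\varepsilon$ around the origin. It is effective as soon as $u\gg\ln\ln(1/\varepsilon)/\ln(1/\varepsilon)$, whatever the coefficients. With $\varepsilon\approx1/K$, this gives the second threshold.

To use it, we draw several real replicas from the solutions near a center, as in the formalism of BPZ. If the replicas of a nearly idle unit are much farther apart than $1/\ln K$, they flip on essentially disjoint sets of patterns, and the unit only adds noise. Information about the labels must then come from tightly confined units, and confinement costs volume.

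## Conclusions and future directions

At fixed load and large $K$, the widest flat minima of the tree parity machine have width $(\ln K)^{-1+o(1)}$ for binary inputs and $K^{-1+o(1)}$ for Gaussian inputs. The difference is due to localized weights.

The natural large parameter in Theorem 1 is $\ln\ln K$, so the theorem gives no quantitative prediction for small networks. Our construction also searches an exponentially large code, and we do not know whether these minima can be found efficiently. The Gaussian profile between $1/K$ and $(\ln K)^3/K$, and the behavior of other input distributions, remain open.

## Appendix A: Tools for the lower bounds

Throughout the appendices,

$$L=\ln K,\qquad\lambda=\ln\ln K .$$

We take $K$ sufficiently large, and then $n$ sufficiently large. The symbol $o(\cdot)$ refers to $n\to\infty$ at fixed $K$, while $o_K(1)$ tends to zero as $K\to\infty$. Positive constants $c,C$ may depend on $\alpha$, $a$ and an auxiliary parameter $\delta$, but not on $K$ or $n$. We write $Z$ for a standard normal variable, $\varphi$ for its density, and $H(x)=\mathbb P(Z>x)$. When discussing one unit we drop its index.

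### 1. The volume of a cell

Let $\psi(x)=-\ln\mathbb P(|Z|<x)$. This function is decreasing, is $O(\ln(1/x))$ near zero, and is $O(e^{-x^2/2})$ at infinity. For a unit vector $w$ put

$$x^\mu=\sqrt n\,\frac{w\cdot\xi^\mu}{\|\xi^\mu\|},\qquad\Psi_r(w)=\sum_{\mu=1}^M\psi(|x^\mu|/r).$$

For binary inputs, $x^\mu=w\cdot\xi^\mu$. The *cell* of $w$ is the set of vectors that give the same $M$ outputs as $w$.

**Lemma 1.** *For every $r>0$, $\ \ln\gamma_w(\text{cell of }w)\ge-n\max\{0,\ln(\theta/r)\}-\Psi_r(w)$.*

*Proof.* A centered Gaussian vector satisfies $\mathbb P(|G_\mu|<b_\mu\ \forall\mu)\ge\prod_\mu\mathbb P(|G_\mu|<b_\mu)$ (Šidák, 1967). Applied to the changes in the pre-activations, this gives the bound $-\Psi_\theta(w)$, which suffices when $r\ge\theta$. When $r<\theta$, the Gaussian density of radius $\theta$ is pointwise at least $(r/\theta)^n$ times that of radius $r$. ∎

If a center $W$ is a solution, then $\mathcal S$ contains the product of its cells. The sum of these bounds over the units is then a lower bound for $\ln V(W)$.

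### 2. Copy units can correct a few errors

The next lemma is a dual certificate of the kind used in compressed sensing (Candès and Tao, 2005).

**Lemma 2.** *For binary inputs, w.h.p. the following holds for every unit and every set $S$ of at most $cn/L$ patterns. There is a unit vector $w$ with output $-\xi_1^\mu$ on $S$, output $\xi_1^\mu$ off $S$, and $|w\cdot\xi^\mu|\ge1/3$ for all $\mu$.*

*Proof.* The $M\times(n-1)$ matrix $A=(\xi_1^\mu\xi_i^\mu)_{\mu,\,i\ge2}$ has independent sign entries. Let $d=\lfloor cn/L\rfloor$. The restricted isometry property holds w.h.p. for such matrices at sparsity $k$ whenever $k\ln(M/k)\le c'n$ (Baraniuk et al., 2008). Thus, for $c$ small,

$$\tfrac12\sqrt n\,\|b\|\le\|A^Tb\|\le2\sqrt n\,\|b\|$$

for all $b$ with at most $257d$ nonzero entries.

Given any $b\in\mathbb R^M$, sort its coordinates outside $S$ by decreasing modulus and split them into blocks of size $256d$. Let $b_0$ be the restriction of $b$ to $S$ and the first block, and let $b_1,b_2,\dots$ be its restrictions to the later blocks. Then $\sum_{j\ge1}\|b_j\|\le\|b\|_1/(16\sqrt d)$, so

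$$2\Big|\sum_{\mu\in S}b_\mu\Big|\le2\sqrt d\,\|b_0\|\le4\sqrt{d/n}\,\|A^Tb\|+\tfrac12\|b\|_1\le\|A^Tb\|+\tfrac12\|b\|_1 .$$

The right side is the support function of the compact convex set $\{Av+z:\|v\|\le1,\ \|z\|_\infty\le\frac12\}$. This set therefore contains $-2\cdot\mathbf 1_S$. For the corresponding $v$, the number $1+(Av)_\mu$ is at most $-\frac12$ on $S$ and at least $\frac12$ off $S$. Take $w=(1,v)/\|(1,v)\|$. ∎

### 3. Two second-moment estimates

Combining a second moment with concentration, as in the next lemma, goes back to Frieze (1990).

**Lemma 3.** *Fix $\eta>0$. Let $P$ be a probability distribution on $\{\pm1\}^M$ with $2^M\sum_xP(x)^2\le e^{\eta M}$. Then a uniform point is w.h.p. within Hamming distance $\sqrt\eta\,M$ of the set $\{x:P(x)\ge2^{-M-1}\}$.*

*Proof.* The set has $P$-mass at least $\frac12$. By Cauchy–Schwarz, its uniform measure is at least $e^{-\eta M}/4$. By McDiarmid's inequality, the distance to the set deviates from its mean by $t$ in a given direction with probability at most $e^{-2t^2/M}$. The lower tail shows that the mean is at most $\sqrt{\eta/2}\,M+o(M)$. The upper tail gives the claim. ∎

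**Lemma 4.** *Let $k\in\{K-1,K\}$, and let $q_1,\dots,q_k$ be independent overlaps of pairs of uniform unit vectors in $\mathbb R^n$. For large $K$, $\ \mathbb E\exp(M\prod_\ell|q_\ell|)=1+o(1)$.*

*Proof.* By the arithmetic–geometric mean inequality, the expectation is at most $(\mathbb E e^{2\alpha n|q|^k})^k$. For large $k$,

$$2\alpha|q|^k\le\frac14|q|^k\sum_{j\le k/2}\frac1j\le\frac14\ln\frac1{1-q^2}.$$

The density of $q$ is $(1+o(1))\sqrt{n/2\pi}\,(1-q^2)^{(n-3)/2}$. After the substitution $q=x/\sqrt n$, the integrand is at most $Ce^{-x^2/8}$ and converges pointwise to $\varphi(x)$. Dominated convergence applies. ∎

## Appendix B: The lower bound in Theorem 1

Call a unit vector in dimension $n$ or $n-1$ *spread* if its entries have modulus at most $n^{-1/2}\ln n$. Spread vectors form a fraction $1-o(1)$ of the sphere.

### 1. The bound $-\alpha\ln2$ at every distance

Draw the first $K-1$ units uniformly among spread vectors. Let $P$ be the law, given the inputs, of the product of their output vectors.

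For spread $u,u'$, the central limit theorem shows that the correlation of their outputs on one pattern is $\frac2\pi\arcsin(u\cdot u')+o(1)$, uniformly. Since $|\frac2\pi\arcsin q|\le|q|$, Lemma 4 gives $2^M\,\mathbb E\sum_xP(x)^2\le e^{o(n)}$.

By Markov's inequality, Lemma 3 applies w.h.p. for any fixed $\eta>0$. The vector $(\sigma^\mu\xi^\mu_{K1})_\mu$ is uniform and independent of the inputs. It is therefore w.h.p. within distance $cn/L$ of some $x$ with $P(x)\ge2^{-M-1}$.

If $w$ is uniform on the sphere, a sample from $\gamma_w$ has a uniform direction. By averaging, some choice of $w_1,\dots,w_{K-1}$ produces the output vector $x$ with Gaussian probability at least $2^{-M-K}$. Choose $w_K$ by Lemma 2 to correct the remaining errors. Lemma 1 with $r=1/L$ then gives

$$\ln V(W)\ge-(M+K)\ln2-n\lambda-M\psi(L/3)\ge-N\big(\alpha\ln2+o_K(1)\big).$$

### 2. The improvement for $a>1/2$

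Fix $0<\delta<\frac12$ and set

$$\rho=L^{-1/2+\delta},\qquad k=\Big\lceil\frac{(1+\delta)\alpha K\ln2}{\ln(1/\rho)}\Big\rceil,\qquad p_0=\frac{\lambda^2}k,\qquad r=\frac1{L\lambda^3}.$$

Define $t$ by $H(t)=p_0$. Then $k\le K/2$, $t^2=(2+o_K(1))L$, and $\varphi(t)\le Ctp_0$.

*The code.* Take a maximal $\rho$-separated set of spread vectors in $\mathbb R^{n-1}$. A cap of chordal radius $\rho$ has measure at most $\rho^{n-2}$, so the set has at least $\frac12\rho^{-(n-2)}$ elements. Round their entries toward zero to multiples of $1/n$, and call the result $\mathcal C$. By the choice of $k$,

$$|\mathcal C|^k\ge2^M.\tag{B1}$$

Round $t$ to an odd multiple of $1/(2n)$. Each of the first $k$ units will be proportional to $(t,u)$ for some $u\in\mathcal C$. Write $z_u=\xi_1\sum_{i\ge2}u_i\xi_i$. The unit outputs $-\xi_1$ exactly when $z_u<-t$, which has probability $p_0+o(1)$. The rounding ensures that $|t+z_u|\ge1/(2n)$.

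*Collisions.* For distinct $u,u'\in\mathcal C$, the midpoint has squared norm at most $1-\rho^2/5$. Hoeffding's inequality for the midpoint gives

$$\mathbb P(z_u<-t,\ z_{u'}<-t)\le e^{-t^2/2}e^{-t^2\rho^2/10}\le p_0/4 .$$

The two outputs thus differ with probability between $p_0$ and $3p_0$, and their correlation lies in $[0,e^{-2p_0}]$.

Let $P_0$ be the law of the product of the $k$ output vectors when the codewords are drawn independently and uniformly. Two such draws agree in exactly $j$ units with probability at most $\binom kj|\mathcal C|^{-j}$. Hence

$$2^M\,\mathbb E\sum_xP_0(x)^2\le2^k\max_{0\le j\le k}|\mathcal C|^{-j}\big(1+e^{-2p_0(k-j)}\big)^M\le2^k\exp\big(Me^{-2\lambda^2}\big).\tag{B2}$$

For the last step, the logarithm of the expression being maximized is convex in $j$. Only $j=0$ and $j=k$ need to be checked, and (B1) handles $j=k$.

*Most codewords have large cells.* Put $\omega=2rt$, so that $\omega t\le5/\lambda^3$. For $w\propto(t,u)$, each term of $\Psi_r(w)$ is at most $\psi(|t+z_u|/\omega)$. For a Gaussian pre-activation,

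$$\mathbb E\,\psi\Big(\frac{|t+Z|}\omega\Big)\le\omega\varphi(t)\int\psi(|x|)e^{\omega tx}dx\le\frac{Cp_0}{\lambda^3}.$$

Since $|t+z_u|\ge1/(2n)$, we may truncate $\psi$ at height $O(\ln n)$. The Berry–Esseen theorem bounds the Kolmogorov distance between $z_u$ and $Z$ by $O(n^{-1/2}\ln n)$. The same estimate therefore holds for $z_u$, up to $o(1)$.

The $M$ terms are independent and of size $O(\ln n)$. By Chebyshev's inequality, each codeword satisfies

$$\Psi_r(w)\le CMp_0/\lambda^3\tag{B3}$$

with probability $1-o(1)$. Thus, w.h.p., at least half of the codewords of each unit satisfy (B3). Let $P$ be the output law when only these codewords are drawn. Then $P\le2^kP_0$.

*The center.* By (B2) and Markov's inequality, $P$ satisfies the hypothesis of Lemma 3 w.h.p., with $\eta=e^{-\lambda^2}$. Hence some choice of codewords satisfying (B3) reproduces $\sigma^\mu\prod_{\ell>k}\xi^\mu_{\ell1}$ on all but $Me^{-\lambda^2/2}$ patterns.

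This number is smaller than $(K/2)\lfloor cn/L\rfloor$. We distribute the errors among the other $K-k$ units and correct them by Lemma 2. The resulting center is a solution. Apply Lemma 1 with radius $r$ to the first $k$ units and with radius $\theta$ to the others:

$$\ln V(W)\ge-kn\max\{0,\ln(\theta/r)\}-CM/\lambda-KM\,\psi\big(1/(3\theta)\big).$$

The last term is $o_K(1)N$, because $a>\frac12$ implies $\theta^{-2}/L\to\infty$. Therefore

$$\mathscr V(\theta)\ge-(1+\delta)\frac{\max\{0,1-a\}}{\frac12-\delta}\,\alpha\ln2-o_K(1).$$

Letting $\delta\to0$ completes the lower bound. ∎

## Appendix C: Sums of random signs near the origin

### 1. Proof of Theorem 4

We use two-set hypercontractivity (Bonami, 1970; O'Donnell, 2014, Chapters 9–10). If $\xi^t$ is obtained from $\xi$ by flipping each sign independently with probability $t$, then

$$\mathbb P(\xi\in A,\ \xi^t\in B)\le\big(\mathbb P(A)\,\mathbb P(B)\big)^{1/(1+|1-2t|)}.\tag{C1}$$

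The case $t>\frac12$ follows from the usual one by replacing $B$ with $-B$. The other ingredient is a randomized form of the classical pigeonhole argument on the partial sums of a zero-sum sequence.

Let $A=\{|Y|\le u\}$ and $B=\{|Y|\le97u\}$. Fix $\xi\in A$, take independent uniform variables $U_i\in[0,1]$, and put

$$S(t)=\sum_ic_i\xi_i\,\mathbf 1\{U_i\le t\}.$$

Flipping the signs with $U_i\le t$ changes $Y$ to $Y-2S(t)$. Moreover $\mathbb ES(t)^2\le\frac14+u^2\le\frac12$, so $\mathbb P(|S(t)|\le1)\ge\frac12$.

Let $T,T'$ be independent and uniform on $[0,1]$. Given the $U_i$, the variables $S(T)$ and $S(T')$ are independent with the same law. Divide $[-1,1]$ into at most $1/(16u)$ intervals of length at most $48u$. By Cauchy–Schwarz and Jensen's inequality,

$$\mathbb P\big(|S(T)-S(T')|\le48u\big)\ge16u\;\mathbb P\big(|S(T)|\le1\big)^2\ge4u .$$

Given $T$ and $T'$, the variable $|S(T)-S(T')|$ has the law of $|S(\Delta)|$, where $\Delta=|T-T'|$. Also $\mathbb P(\Delta\notin[u,1-u])\le3u$. Consequently

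$$\mathbb P\big(|S(\Delta)|\le48u,\ \ u\le\Delta\le1-u\big)\ge u .$$

Averaging over $\xi\in A$, we find $t\in[u,1-u]$ with $\mathbb P(\xi\in A,\ \xi^t\in B)\ge u\,\mathbb P(A)$. By (C1),

$$u\,\mathbb P(A)\le\big(\mathbb P(A)\,\mathbb P(B)\big)^{1/(2-2u)},$$

which implies the theorem. ∎

By the central limit theorem, the inequality also holds when $Y$ has an independent centered Gaussian part and total variance at most one.

### 2. The flip probability grows steeply with the noise

For binary $\xi$ and $X=h\cdot\xi$, define the increasing functions

$$f(s)=\mathbb E\,e^{-X^2/(2s^2)},\qquad p(s)=\mathbb E\,H(|X|/s)=\mathbb P\big(\operatorname{sign}(X+sZ)\ne\operatorname{sign}X\big).$$

We have $p\le f$. We also use the elementary facts

$$e^{-x^2/2}\le C\sqrt L\,H(|x|)+K^{-8},\tag{C2}$$

$$\mathbb E\,e^{-(X+sZ)^2/(2d^2)}=\frac d{\sqrt{s^2+d^2}}\,f\big(\sqrt{s^2+d^2}\big).\tag{C3}$$

The first follows by treating $|x|\le4\sqrt L$ and $|x|>4\sqrt L$ separately. The second is a Gaussian integral.

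Fix $0<\delta<\frac12$, and put $r_0=L^{-1+\delta}$ and $\zeta=\exp(-L^\delta)$.

**Lemma 5.** *Suppose that $\|h\|\le2\lambda$, $r_0\le s\le2\lambda$ and $f(s)\le K^{-1/2}$. Let $s_-=\sqrt{s^2-r_0^2/4}$. Then $p(s_-)\le\zeta\,p(s)+K^{-8}$.*

*Proof.* The variable $Y=X+s_-Z$ has variance at most $(3\lambda)^2$. For all $x\in\mathbb R$ and $d>0$,

$$\mathbb P(|x+s_-Z|\le d)\ge\varphi(1)\min\{1,d/s_-\}\,e^{-x^2/(2s_-^2)}.$$

Thus, for $u\le1/48$, we have $\mathbb P(|Y|\le3\lambda u)\ge g$, where $g=\varphi(1)\,u\,f(s_-)\le K^{-1/2}$. Theorem 4 gives

$$\mathbb P(|Y|\le291\lambda u)\ge u^2g^{1-2u}\ge u^2g\,e^{uL}.$$

By (C3) with $d=r_0/2$,

$$f(s)\ge\mathbb E\,e^{-2Y^2/r_0^2}\ge c\,u^3f(s_-)\exp\big(uL-C\lambda^2u^2/r_0^2\big).$$

Choose $u=Lr_0^2/(2C\lambda^2)$, which lies in $[1/L,1/48]$ for large $K$. Then

$$f(s_-)\le CL^3\exp(-cL^{2\delta}/\lambda^2)\,f(s).$$

Now use $p(s_-)\le f(s_-)$ and (C2). ∎

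## Appendix D: The upper bound in Theorem 1, and Theorem 2

We take binary inputs and $a<\infty$. We keep $\delta$, $r_0$ and $\zeta$ from Appendix C, and set

$$r_1=e^{-\lambda^2},\qquad y=\lceil\lambda^4\rceil .$$

### 1. Reduction to $y$ separated replicas

*A net of centers.* Take a $(\theta/\lambda)$-net of the unit sphere with at most $(3\lambda/\theta)^n\le e^{C\lambda n}$ points. Let $\hat W$ be obtained from $W$ by moving each unit to a nearest net point. Hölder's inequality, with exponent $\lambda$ on the Gaussian density ratio, gives

$$V(W)\le V(\hat W)^{1-1/\lambda}\,e^{N/(2\lambda)}.\tag{D1}$$

It therefore suffices to bound $V(W)$ for centers in the net with $V(W)\ge2^{-M}$. Fix such a center. We shrink $\mathcal S$ in three steps, losing only a factor $e^{o(n)}$ in $\gamma_W$-measure. Points of $\mathcal S$ are denoted by $W'$.

*Step 1: far units.* Discard the points with $\|W'-W\|^2>C\theta^2K$. For large $C$ their measure is at most $2^{-M-1}$. Call a unit *far* if $\|w'_\ell-w_\ell\|>\lambda\theta$. Each remaining point has at most $CK/\lambda^2$ far units, and by pigeonhole we may assume that these are the same for all points. All other units have norm at most $1+\lambda$.

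*Step 2: types.* Consider a unit $w'$ that is not far. Its *tail* $v$ consists of its entries of modulus at most $n^{-1/4}$. Its *head* $h$ consists of the other entries, rounded toward zero to multiples of $1/n$. The head has at most $4\lambda^2\sqrt n$ nonzero entries, and $\|w'-h-v\|_1=o(1)$.

The *type* of $w'$ is $(h,s)$, where $s$ is $\|v\|$ rounded up to a multiple of $1/n$. Both $\|h\|$ and $s$ are at most $2\lambda$. There are $e^{o(n)}$ types, so we may assume that the type of each such unit is the same for all points.

*Step 3: confinement.* Initially, call every unit that is not far *diffuse*. Repeat the following operations as long as one of them is possible.

- If a diffuse unit lies in one ball of radius $2r_0$ for at least a fraction $e^{-\sqrt n}$ of the current measure, restrict to that ball and call the unit *narrow*.
- If a diffuse or narrow unit lies in one ball of radius $2r_1$ for at least such a fraction, restrict to that ball and call the unit *frozen*.

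There are at most $2K$ operations. Let $\mathcal S'$ be the final set, and let $\nu$ be $\gamma_W$ conditioned on $\mathcal S'$.

*Loud and quiet units.* A narrow or diffuse unit is *loud* if $f(s)>K^{-1/2}$, where $f$ is computed from its head. Otherwise it is *quiet*. Chebyshev's inequality gives $f(s)\ge\frac34e^{-8\lambda^2/s^2}$. A quiet unit therefore satisfies

$$\|w'-h\|\le s+o(1)\le C\lambda/\sqrt L.\tag{D2}$$

Each frozen unit is confined to a ball of radius $5r_1$ about a point of a fixed $r_1$-net of $B(0,2\lambda)$. Each quiet narrow unit is confined to a ball of radius $5r_0$ about a point of a fixed $r_0$-net of $B(h,C\lambda/\sqrt L)$. These nets can be chosen with at most $e^{nI_1}$ and $e^{nI_0}$ points, where

$$I_1=\ln\frac{C\lambda}{r_1}=(1+o_K(1))\lambda^2,\qquad I_0=\ln\frac{C\lambda}{r_0\sqrt L}=\big(\tfrac12-\delta+o_K(1)\big)\lambda.\tag{D3}$$

A *description* $\mathcal D$ lists the center $W$, the classes of the units, their types and these balls. The family of possible descriptions is deterministic and has at most $e^{3\lambda^2N}$ elements. A configuration *fits* $\mathcal D$ if it has the listed types and lies in the listed balls.

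*Separation.* Call a $y$-tuple of configurations *separated* if the tail of each replica is at distance greater than $r$ from the span of the tails of the other replicas. We require this with $r=r_0$ in each diffuse unit and with $r=r_1$ in each narrow unit.

Fix such a unit and a subspace of dimension less than $y$. The vectors of the given type whose tail is within $r$ of the subspace are covered by a number of balls of radius $2r$ that does not depend on $n$. By Step 3, each ball has $\nu$-probability less than $e^{-\sqrt n}$. Hence $y$ independent samples from $\nu$ are separated with probability $1-o(1)$.

Let $T_{\mathcal D}$ be the $\gamma_W^{\otimes y}$-measure of the separated tuples of solutions that fit $\mathcal D$. We have shown that $V(W)^y\le e^{o(n)}T_{\mathcal D}$ for the description just constructed.

Below we attach a $\sigma$-field $\mathcal F_{\mathcal D}$ to each description. By Markov's inequality and a union bound, w.h.p. $T_{\mathcal D}\le e^{4\lambda^2N}\,\mathbb E[T_{\mathcal D}\mid\mathcal F_{\mathcal D}]$ for all descriptions simultaneously. Since $y\ge\lambda^4$, this yields

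$$V(W)\le e^{o_K(1)N}\;\mathbb E[T_{\mathcal D}\mid\mathcal F_{\mathcal D}]^{1/y}.\tag{D4}$$

To estimate the right side, fix a description and a separated tuple that fits it, and consider one random pattern. In a narrow or diffuse unit, replica $j$ has pre-activation $X+v^j\cdot\xi+o(1)$, where $X=h\cdot\xi$ is independent of the tail terms.

The tails have entries of modulus at most $n^{-1/4}$ and norms in $[r_1,2\lambda]$. By the multivariate central limit theorem, we may replace $(v^j\cdot\xi)_j$ by a Gaussian vector $(G^j)_j$ with covariances $v^j\cdot v^{j'}$. This changes the joint law of $\operatorname{sign}X$ and the outputs $\tau^1,\dots,\tau^y$ by $o(1)$, uniformly over tuples.

### 2. Many loud units make the replicas independent

Suppose that $\mathcal D$ has at least $K^{3/4}$ loud units. Fix one of them, a nonempty set $J$ of replicas, and $j\in J$.

Given $X$ and the other Gaussians, $X+G^j$ is normal. Its standard deviation $d$ is the distance from $v^j$ to the span of the other tails, so $d\ge r_1$. Its conditional mean $Y$ has the law of $X+\sqrt{\|v^j\|^2-d^2}\,Z$. By (C3),

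$$\mathbb E\,e^{-Y^2/(2d^2)}=\frac d{\|v^j\|}f(\|v^j\|)\ge\frac{r_1}{2\lambda}K^{-1/2}-o(1).$$

Since $r_1=K^{-o_K(1)}$, (C2) gives

$$\Big|\mathbb E\prod_{i\in J}\tau^i\Big|\le1-2\,\mathbb EH(|Y|/d)+o(1)\le1-K^{-2/3}.\tag{D5}$$

The units have independent inputs, so the product of these correlations over all units has modulus at most $\exp(-K^{1/12})\le2^{-y}$. Expanding over subsets $J$, the probability that all $y$ replicas classify the pattern correctly is

$$\mathbb E\prod_{j=1}^y\frac{1+\sigma\prod_\ell\tau_\ell^j}2\le2^{1-y}.\tag{D6}$$

Take $\mathcal F_{\mathcal D}$ trivial. Then $\mathbb ET_{\mathcal D}\le2^{(1-y)M}$, and (D4) gives

$$\frac1N\ln V(W)\le-\alpha\ln2+o_K(1).\tag{D7}$$

### 3. Quiet diffuse units act as independent noise

Suppose now that there are fewer than $K^{3/4}$ loud units. Call the far and the loud units *exceptional*. There are at most $CK/\lambda^2$ of them. Let $D$ be the set of quiet diffuse units.

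For $\ell\in D$, put $\chi_\ell^j=\tau_\ell^j\operatorname{sign}(h_\ell\cdot\xi_\ell)$, and say that replica $j$ *flips* if $\chi^j_\ell=-1$. Each replica flips with probability $p_\ell+o(1)$, where $p_\ell=p(s_\ell)\le K^{-1/2}$.

If two replicas flip, so does the midpoint of their pre-activations. By separation, the midpoint of their tails has squared norm at most $s_\ell^2-r_0^2/4$. By Lemma 5, two given replicas both flip with probability at most $\zeta p_\ell+K^{-2}$. For every nonempty set $J$ of replicas it follows that

$$\mathbb E\prod_{j\in J}\chi_\ell^j=1-2|J|p_\ell+O\big(y^2(\zeta p_\ell+K^{-2})\big).$$

Put $\Lambda=\sum_{\ell\in D}p_\ell$ and $\chi^j=\prod_{\ell\in D}\chi_\ell^j$. Taking logarithms, and using $p_\ell\le\zeta$ and $1/K\le\zeta$, we obtain

$$\mathbb E\prod_{j\in J}\chi^j=\exp\big(-2|J|\Lambda+O(y^2\zeta(\Lambda+1))\big)=e^{-2|J|\Lambda}+O(y^2\zeta).$$

The last error is uniform in $\Lambda$, because $(\Lambda+1)e^{-\Lambda}\le1$.

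Let $m=(1-1/\lambda)e^{-2\Lambda}$. Fourier inversion gives, for every $b\in\{\pm1\}^y$,

$$\mathbb P(\chi=b)\le\prod_{j}\frac{1+e^{-2\Lambda}b^j}2+Cy^2\zeta\le2e^{y/\lambda}\prod_j\frac{1+mb^j}2.\tag{D8}$$

In the second step we used that the last product is at least $(2\lambda)^{-y}$, which exceeds $Cy^2\zeta$.

### 4. Volume against information

We continue with the case of few loud units. Define

$$\tilde\sigma^\mu=\sigma^\mu\prod_{\ell\in D}\operatorname{sign}(h_\ell\cdot\xi^\mu_\ell).$$

These are uniform signs, independent of all the inputs. Let $\mathcal F_{\mathcal D}$ be generated by $\tilde\sigma$ and the inputs of the units outside $D$. Replica $j$ is correct on pattern $\mu$ exactly when $\chi^j$ equals $\tilde\sigma^\mu\prod_{\ell\notin D}\tau_\ell^\mu(w'^{\,j}_\ell)$ on that pattern. Given $\mathcal F_{\mathcal D}$, the patterns are independent and (D8) applies to each.

The restriction of $\gamma_w$ to a ball of radius $5r$ is at most $(9r/\theta)^n$ times the uniform distribution on that ball. This follows by multiplying the maximal density by the volume of the ball.

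Let $\pi$ be the following product probability measure on the units outside $D$. It is uniform on the listed ball for each frozen or quiet narrow unit, and it is $\gamma_{w_\ell}$ for each exceptional unit. If there are $k_1$ frozen and $k_0$ quiet narrow units, set

$$\Gamma=\Big(\frac{9r_0}\theta\Big)^{nk_0}\Big(\frac{9r_1}\theta\Big)^{nk_1},\qquad Q=\int\prod_{\mu=1}^M\frac{1+m\,\tilde\sigma^\mu\prod_{\ell\notin D}\tau^\mu_\ell(w_\ell')}2\;\pi(dW').$$

The bound (D8) factorizes over replicas. Integrating it over tuples gives

$$\mathbb E[T_{\mathcal D}\mid\mathcal F_{\mathcal D}]\le(2e^{y/\lambda})^M(\Gamma Q)^y.$$

By (D4),

$$\ln V(W)\le\ln\Gamma+\ln Q+o_K(1)N.\tag{D9}$$

The variable $Q$ depends on only part of the description: the classes, the types, the listed balls, and the vectors $w_\ell$ of the exceptional units. In particular it does not depend on $w_\ell$ for $\ell\in D$.

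Put $I=n(k_0I_0+k_1I_1)$. For given $k_0$ and $k_1$, this part has at most $e^{I+o_K(1)N}$ possible values, since the exceptional units contribute a factor of at most $e^{CN/\lambda}$. Moreover $Q\le1$, and averaging over $\tilde\sigma$ gives $\mathbb EQ=2^{-M}$. Markov's inequality and a union bound show that w.h.p., for all descriptions,

$$\ln Q\le-\max\{0,\,M\ln2-I\}+o_K(1)N.\tag{D10}$$

For $a\ge1$ the upper bound in Theorem 1 is trivial. For $a<1$, take $\delta<1-a$. Then

$$\ln\frac\theta{9r_0}=(1-a-\delta+o_K(1))\lambda,\qquad\ln\frac\theta{9r_1}=(1+o_K(1))\lambda^2 .$$

Comparing with (D3), we get $\ln\Gamma\le-\kappa I$ for a number $\kappa\in[0,1]$ with

$$\kappa=\min\Big\{1,\frac{1-a-\delta}{\frac12-\delta}\Big\}-o_K(1).$$

Since $\kappa I+\max\{0,M\ln2-I\}\ge\kappa M\ln2$, the bounds (D9) and (D10) give

$$\frac1N\ln V(W)\le-\kappa\,\alpha\ln2+o_K(1).$$

By (D7), the same bound holds when there are many loud units. Applying (D1) and letting $\delta\to0$ completes the proof of Theorem 1. ∎

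### 5. Proof of Theorem 2

Take $\delta=\frac14$, and let $W$ be as in the theorem. By (D1), the nearby net center satisfies $\frac1N\ln V(\hat W)\ge-\alpha\ln2+\varepsilon/2$. By (D7), its description has fewer than $K^{3/4}$ loud units. It has at most $CK/\lambda^2$ far units. The inequality

$$2^{-M}\le V(\hat W)\le e^{o(n)}(9r_1/\theta)^{nk_1}$$

shows that it also has at most $CK/\lambda^2$ frozen units.

All the remaining units are quiet. For each of them, (D2) and $a>\frac12$ give

$$\|w_\ell-h_\ell\|\le\theta/\lambda+\lambda\theta+C\lambda/\sqrt L\le L^{-1/2+\varepsilon}.$$

Finally, $h_\ell$ has at most $4\lambda^2\sqrt n\le n^{2/3}$ nonzero entries. ∎

## Appendix E: Proof of Theorem 3

### 1. Lower bounds

Let $V_0$ be the fraction of centers that are solutions. For Gaussian inputs, $\mathbb EV_0=2^{-M}$, and Lemma 4 gives

$$4^M\,\mathbb EV_0^2=\mathbb E\Big(1+\prod_{\ell=1}^K\frac2\pi\arcsin q_\ell\Big)^M\le1+o(1).$$

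Thus $V_0\ge2^{-M-1}$ w.h.p. The average of $V(W)$ over centers equals $V_0$, so $\mathscr V(\theta)\ge-\alpha\ln2-o(1)$ for every $\theta$.

For a fixed center, the $KM$ variables $x^\mu_\ell$ of Appendix A are independent and have uniformly bounded densities. Both $\psi$ and $\psi^2$ are integrable, so Chebyshev's inequality gives $\sum_\ell\Psi_\theta(w_\ell)\le CKM\theta$ w.h.p. Given the inputs, the center is a solution with probability $2^{-M}$. The solutions that violate this bound therefore have expected volume fraction $o(2^{-M})$.

Hence, w.h.p., some solution satisfies the bound. Lemma 1 then gives $\mathscr V(\theta)\ge-C\alpha K\theta$, which tends to zero when $K\theta\to0$.

### 2. Upper bound

Let $\theta\ge L^3/K$. We repeat the reduction of Appendix D.1 with $y=\lceil L^{3/2}\rceil$. We omit the types and regard the whole vector $w'_\ell$ as the tail. In Step 3 we use only the second operation, with $r=L^2/K$ in place of $r_1$. Separation is required at distance $r$ in every unit that is neither far nor frozen.

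A description now lists only the center and the classes. Since $3\lambda/\theta\le K$, there are at most $3^KK^N$ descriptions.

A frozen unit lies in a ball of Gaussian measure at most $(9r/\theta)^n\le(9/L)^n$. If $V(W)\ge2^{-M}$, at most $CK/\lambda$ units are frozen. At least $K/2$ units are therefore neither far nor frozen.

In such a unit, the pre-activation of one replica has conditional standard deviation $d\ge r$ given the others. Its conditional mean $Y$ is a centered Gaussian of standard deviation at most $2\lambda$. Hence

$$\mathbb EH(|Y|/d)\ge H(1)\,\mathbb P(|Y|\le r)\ge cr/\lambda .$$

By the first inequality in (D5), the product over units of the correlations of any nonempty set of replicas has modulus at most $\exp(-cL^2/\lambda)\le2^{-y}$. Thus (D6) holds. Markov's inequality and a union bound give, w.h.p.,

$$V(W)^y\le e^{2LN}\,2^{-(y-1)M}$$

for all such centers in the net. Since $y/L\to\infty$, this and (D1) give $\mathscr V(\theta)\le-\alpha\ln2+o_K(1)$. ∎
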